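# Lower bounds for covering skew-supermodular functions by edges

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $p$ be a symmetric skew-supermodular function on $n$ nodes, accessed through the minimization oracle of Benczúr and Frank. We study how well the minimum number of edges covering $p$ can be approximated. Nutov gave ratio $7/4$ by his Legal Pairs Algorithm, and later ratio $3/2$. We show that $3/2$ is the best ratio attainable with $o(n^3)$ oracle calls, and that $O(n^2)$ calls attain it. More generally, beating $k/(k-1)$ by a constant takes $\Omega(n^k)$ calls, and ratio $1+10^{-5}$ takes $2^{\Omega(\sqrt n)}$ calls. These lower bounds are unconditional and allow randomization and unlimited computation. We also prove that the worst-case ratio of the Legal Pairs Algorithm is exactly $5/3$, already for element-connectivity augmentation with requirements in $\{0,2\}$. Finally, the barrier $3/2$ does not extend to all polynomial algorithms: we give one with ratio $3/2-10^{-5}$.

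## 1. INTRODUCTION

### 1.1 Problem statement

Let $V$ be a set of $n$ nodes. A function $p:2^V\to Z_+$ with $p(\emptyset)=0$ is *symmetric* if $p(X)=p(V-X)$ for all $X$. It is *skew-supermodular* if any $X,Y$ with $p(X),p(Y)>0$ satisfy at least one of

$$p(X)+p(Y)\le p(X\cap Y)+p(X\cup Y), \tag{1}$$
$$p(X)+p(Y)\le p(X-Y)+p(Y-X). \tag{2}$$

For symmetric $p$, complementing $X$ or $Y$ interchanges (1) and (2). Let $d_F(X)$ be the number of edges of $F$ with exactly one end in $X$. Any edge is allowed, including parallel edges.

**Set-Function Edge-Cover**
*Instance:* A symmetric skew-supermodular function $p$ on $V$.
*Objective:* Find a smallest edge set $F$ that *covers* $p$, that is, $d_F(X)\ge p(X)$ for all $X\subseteq V$.

We write opt for the optimal value. As in [Benczúr and Frank 1999; Nutov 2009], $p$ is given by an oracle. A *call* specifies an edge multiset $F$ and a function $g$ on $V$, and returns

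$$\min_{X\subseteq V}\,\bigl(g(X)+d_F(X)-p(X)\bigr). \tag{3}$$

Our lower bounds hold for a stronger oracle, which minimizes $\varphi-p$ for an arbitrary set function $\varphi$ and also returns the first minimizer in a fixed order. A randomized algorithm *has ratio* $\rho$ if on every instance it returns, with probability at least $1/2$, a cover of size at most $\rho\cdot\mathrm{opt}$.

The main application is Element-CA. There we are given a graph $G$, a node set $S$, and requirements $r(u,v)$ between nodes outside $S$. The goal is to add the fewest edges so that each pair $u,v$ is joined by $r(u,v)$ paths sharing no edge and no node of $S$. It reduces to Set-Function Edge-Cover [Nutov 2009, Section 4.1].

### 1.2 Our results

[Nutov 2009] obtained ratio $7/4$ for Set-Function Edge-Cover, proved APX-hardness, and asked how much better one can do. The best ratio known since is $3/2$ [Nutov 2020]. We determine the best ratio for every subcubic number of calls, up to constant factors in that number.

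**THEOREM 1.1.** *For every integer $k\ge2$ and every $\varepsilon>0$, an algorithm with ratio $k/(k-1)-\varepsilon$ needs $\Omega(n^k)$ calls, even if $p$ is $0,1$-valued. Ratio $2$ is attained with $O(n)$ calls and ratio $3/2$ with $O(n^2)$ calls, both in polynomial time.*

Thus, for a suitable constant $C$, the best ratio with $q$ calls is $2$ when $Cn\le q=o(n^2)$, and $3/2$ when $Cn^2\le q=o(n^3)$. The ratios $2$ and $3/2$ themselves are not new.

The APX-hard instances of [Nutov 2009] can be learned with $O(n^3)$ calls, so they do not exclude an approximation scheme if P = NP. The next theorem does.

**THEOREM 1.2.** *An algorithm with ratio $1+10^{-5}$ needs $2^{\Omega(\sqrt n)}$ calls, even if all values of $p$ are $O(n)$.*

We need some definitions for the remaining results.

**DEFINITION 1.1.** *A function $g:V\to Z_+$ is a* transversal *if $g(X)\ge p(X)$ for all $X$. Place $g(v)$* tokens *on each node $v$. A* packing *$H$ is a family of disjoint pairs and triples of tokens, and it is a* matching *if it has only pairs. Tokens in no member are* free. *Let $f_H(X)$ count the free tokens in $X$, and let $d_H(X)$ count the members with tokens both in and outside $X$. The* slack *of $X$ is*
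$$\sigma_H(X)=f_H(X)+d_H(X)-p(X).$$
*The packing is* legal *if $\sigma_H\ge0$. A pair is legal if it forms a legal packing by itself.*

In these terms, the Legal Pairs Algorithm of [Nutov 2009] starts from a minimal transversal. In Phase 1 it takes any inclusion-maximal legal matching as edges. In Phase 2 it adds any inclusion-minimal cover of the residual function, on the nodes with free tokens.

**THEOREM 1.3.** *The Legal Pairs Algorithm has ratio $5/3$, and this is tight even for Element-CA with $G$ connected, $|S|=1$ and $r(u,v)\in\{0,2\}$. Furthermore, there are $0,1$-valued functions on which every execution has ratio at least $5/4-o(1)$, even if Phase 2 is solved optimally.*

The second statement limits the two improvements proposed in [Nutov 2009, Section 6], namely a better choice of pairs and a better Phase 2. Our last algorithmic result shows that the restriction on the number of calls in Theorem 1.1 cannot be dropped for $k=3$.

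**THEOREM 1.4.** *Given the oracle (3), Set-Function Edge-Cover admits a deterministic polynomial time algorithm with ratio $3/2-10^{-5}$.*

The exponent of the running time is very large. We have not optimized it, or the constants in Theorems 1.2 and 1.4. The ratios $5/3$, $3/2$ and $3/2-10^{-5}$ all rest on the following lower bound on opt.

**THEOREM 1.5.** *Let $g$ be a minimal transversal and let $N=g(V)$. There is a legal packing with $o_2$ pairs and $o_3$ triples such that*
$$o_2\ge 2N-3\,\mathrm{opt}\qquad\text{and}\qquad 2o_2+o_3\ge 3N-4\,\mathrm{opt}.$$

Theorem 1.5 is proved in Section 2, and Theorems 1.1–1.4 in Sections 3–6. Section 7 lists what remains open.

### 1.3 Related work

*Exact results.* Edge-connectivity augmentation of graphs is polynomial [Frank 1992]. So is covering a symmetric crossing supermodular function [Benczúr and Frank 1999]. Element-CA is NP-hard [Király et al. 2010]. For covers by hyperedges see [Szigeti 1999; Bérczi et al. 2024]. We use two facts.

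(F1) [Nutov 2009, Lemma 3.2] Every minimal transversal $g$ has $g(V)=\max\sum_{W\in\mathcal W}p(W)$, where the maximum is over subpartitions $\mathcal W$ of $V$. In particular $g(V)\le2\,\mathrm{opt}$.

(F2) [Nutov 2009, Theorem 1.3; see also Bernáth and Király 2012] If $g$ is a minimal transversal and no legal pair exists, then $p$ and $g$ are $0,1$-valued.

We do not use the analysis of [Nutov 2020].

*Oracle lower bounds.* The instances in Theorem 1.1 are proper functions in the sense of [Goemans and Williamson 1995]. The proof of Theorem 1.2 hides a good solution in a submodular function, as in [Feige et al. 2011; Svitkina and Fleischer 2011], and turns this function into a matroid rank function by a classical construction. The preprint [arXiv:2612.07662] proves oracle lower bounds for approximating matroid $k$-parity for large $k$. We know of no earlier lower bound for approximation with the oracle (3).

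*Local search.* The analysis in Section 6 follows the general plan of [Hurkens and Schrijver 1989]. The idea of lifting a small improvement through rounds of neutral exchanges appears, for matroid matching, in [Lee et al. 2013].

## 2. PROOF OF THEOREM 1.5

We write $h\subseteq X$ when all tokens of $h$ lie on nodes of $X$. Removing a member $h$ from a packing raises the slack of $X$ if $h$ has at least two tokens in $X$, and leaves it unchanged otherwise. Hence subsets of legal packings are legal. For a matching $M$,

$$\sigma_M(X)=g(X)-p(X)-2\,|\{e\in M:e\subseteq X\}|.$$

The function $d_H$ is symmetric and submodular. So whenever $p(X),p(Y)>0$, at least one of the following holds, where $\beta$ counts the pairs of $H$ joining $X-Y$ and $Y-X$:

$$\sigma_H(X)+\sigma_H(Y)\ge\sigma_H(X\cap Y)+\sigma_H(X\cup Y)+2\beta, \tag{4}$$
$$\sigma_H(X)+\sigma_H(Y)\ge\sigma_H(X-Y)+\sigma_H(Y-X)+2f_H(X\cap Y). \tag{5}$$

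**LEMMA 2.1.** *Let $H$ be a legal packing for a transversal $g$, and let $z$ be a token whose deletion leaves a transversal. Then the remaining tokens have a legal packing in which $o_2$ drops by at most $2$ and $2o_2+o_3$ drops by at most $3$.*

PROOF. Let $H_1$ be $H$ without the member $h$ containing $z$, if there is one. Let $\mathcal T$ be the family of sets that contain $z$ and have $\sigma_{H_1}=0$. If $\mathcal T$ is empty, $H_1$ remains legal after $z$ is deleted.

Otherwise, as $z$ is free in $H_1$, the sets of $\mathcal T$ have $p>0$, and no two of them satisfy (5). By (4), $\mathcal T$ has a smallest set $X_0$. Since $g(X_0)>p(X_0)$, some $h'\in H_1$ has at least two tokens in $X_0$. Then $H_1-h'$ remains legal after $z$ is deleted. This proves the lemma unless $h=\{z,a\}$ and $h'=\{x,y\}$ are both pairs.

In that case we also add the triple $t=\{x,y,a\}$. Note that $a\notin X_0$, as otherwise $\sigma_{H_1}(X_0)\ge2$. Compared with $H$, the slack of a set $X$ changes by $d_t(X)-d_{h'}(X)-d_h(X)$, and $d_t\ge d_{h'}$. So a set $X$ of negative slack has $\sigma_H(X)=0$, contains exactly one of $z,a$, and has $d_t(X)=d_{h'}(X)$.

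- If $z\in X$, then $X\in\mathcal T$, so $x,y\in X$ and $a\notin X$.
- If $a\in X$, then $h$ joins $X_0-X$ and $X-X_0$, so (4) fails for $X,X_0$ and $H$. By (5), $X_0-X\in\mathcal T$. Thus $X\cap X_0=\emptyset$ and $x,y\notin X$.

In both cases $d_t(X)=1$ and $d_{h'}(X)=0$, a contradiction. □

**LEMMA 2.2.** *A legal packing for one minimal transversal gives a legal packing for any other minimal transversal $g$, with the same numbers of pairs and triples.*

PROOF. Let $\mathcal W$ attain the maximum in (F1), with $p(W)>0$ for all $W\in\mathcal W$. Every minimal transversal has exactly $p(W)$ tokens in each $W$ and no other tokens. By legality, no member has two tokens in the same $W$.

Take the sets $W$ one at a time, and move the tokens of $W$ to the positions prescribed by $g$. After the move, each $Y\subseteq W$ has slack $g(Y)-p(Y)\ge0$, and $W$ has slack $0$. Sets that contain $W$ or are disjoint from it keep their slack. Applying (4) or (5) to $W$ and any $X$ with $p(X)>0$ shows that $X$ has nonnegative slack. □

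Now regard the ends of the edges of an optimal cover as $2\,\mathrm{opt}$ tokens, and its edges as a legal matching. By (F1), after $w=2\,\mathrm{opt}-N$ applications of Lemma 2.1 the transversal is minimal. At that point $o_2\ge\mathrm{opt}-2w$ and $2o_2+o_3\ge2\,\mathrm{opt}-3w$. Lemma 2.2 completes the proof of Theorem 1.5.

## 3. PROOF OF THEOREM 1.1

### 3.1 Blocking sets

From now on $g$ is a minimal transversal and $N=g(V)$. A legal packing $H$ yields a cover of size at most

$$N-|H|. \tag{6}$$

To see this, replace each member by a path on its nodes, and join each free token to one fixed node. Sets avoiding that node are covered by legality, and the other sets by symmetry.

Call a legal matching $M$ *maximal* if no pair can be added to it. The residual function $\max\{p-d_M,0\}$ is symmetric and skew-supermodular. The free tokens form a minimal transversal of it, because the sets of $\mathcal W$ have slack $0$. Hence (F2) gives $p-d_M\le1$ when $M$ is maximal.

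**LEMMA 3.1.** *Let $H$ be a legal packing whose pairs form a maximal matching. Let $o$ be a pair or triple of free tokens with $H+o$ illegal, and say that $X$ blocks $o$ if $\sigma_{H+o}(X)<0$.*

(i) *There is a blocking set $X_H(o)$ contained in all the others.*

(ii) *If $o,o'$ are two such sets of tokens and are disjoint, then $X_H(o)\cap X_H(o')=\emptyset$.*

(iii) *Let $C_H(o)$ be the set of members of $H$ with at least two tokens in $X_H(o)$. For $H'\subseteq H$, the packing $H'+o$ is legal if and only if $C_H(o)\not\subseteq H'$.*

PROOF. Let $p'=p-d_H$, so $p'\le1$. Every set with $p'=1$ contains a free token. Therefore $X$ blocks $o$ if and only if $p'(X)=1$ and the free tokens in $X$ are exactly $o$. In that case $\sigma_{H+o}(X)=-1$.

If $p'(X)=p'(Y)=1$, then $p'=1$ on both $X\cap Y$ and $X\cup Y$, or on both $X-Y$ and $Y-X$. If $X$ and $Y$ both block $o$, then $X-Y$ has no free token, so $X\cap Y$ blocks $o$. This proves (i).

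For $X=X_H(o)$ and $Y=X_H(o')$, the set $X\cap Y$ has no free token. So $X-Y$ blocks $o$, and minimality gives (ii).

Removing a member of $C_H(o)$ raises the slack of every blocking set. Removing any other member does not affect $X_H(o)$. This proves (iii). □

We call $C_H(o)$ the *circuit* of $o$. It is nonempty if $o$ is legal by itself. By (ii), disjoint sets $o,o'$ have disjoint circuits.

### 3.2 The algorithms

**LEMMA 3.2.** *Let $P$ be a matching of legal pairs, let $A$ be an inclusion-maximal legal subset of $P$, and let $M\supseteq A$ be a maximal matching. Let $K$ be the set of pairs of $P$ with both tokens free in $M$. Then*
$$|K|\le|A|\qquad\text{and}\qquad 2|M|\ge|P|+|A|-|K|.$$

PROOF. For $o\in K$ the matching $A+o$ is illegal, so $C_M(o)\subseteq A$. These circuits are nonempty and disjoint, so $|K|\le|A|$. Also, $M$ covers two tokens of each pair in $A$, and at least one token of each pair in $P-A-K$. □

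A minimal transversal is found with $O(n)$ calls: start from $g\equiv\max p$ and lower each value once, as far as possible. By (6) with $H=\emptyset$ and (F1), this gives ratio $2$.

Suppose that $N>3n$. Go over the node pairs $u,v$ and add as many pairs between them as possible. This number is determined by the least slack of a set containing $u$ and $v$. One call finds that slack, if $g(u)$ and $g(v)$ are made very negative. By (F2), at most $n$ tokens remain free. So (6) gives a cover of size at most $(N+n)/2\le\frac43\mathrm{opt}$.

Suppose that $N\le3n$. Find all legal pairs, take a maximum matching $P$ of them, and build $A$ and $M$ greedily. This takes $O(n^2)$ calls. Lemma 3.2 and Theorem 1.5 give $2|M|\ge|P|\ge2N-3\,\mathrm{opt}$. Hence $N-|M|\le\frac32\mathrm{opt}$.

### 3.3 The lower bound

Let $n=km$, and let $\mathcal P$ be a uniformly random partition of $V$ into sets of size $k$. Set $p(X)=0$ if $X$ is a union of parts, and $p(X)=1$ otherwise.

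Let $p(X)=p(Y)=1$. If both (1) and (2) failed, then one of $X\cap Y,X\cup Y$ and one of $X-Y,Y-X$ would be unions of parts. Then so would $X$ or $Y$. Thus $p$ is symmetric and skew-supermodular, and $\mathrm{opt}=(k-1)m$.

Fix the random bits of an algorithm that makes $q$ calls. A *test* of $X$ asks whether $p(X)=0$. A call with function $\varphi$ can be answered by testing sets in increasing order of $\varphi$, with ties in the fixed order, until the first negative answer. When the algorithm stops, we also test the components of its output, again until the first negative answer.

Maintain the partition of $V$ into *cells* generated by the positively tested sets, and skip tests of unions of cells. Every positive test then increases the number of cells. So there are at most $Q=q+m$ tests, and a run is determined by the positions of its positive answers. At most $\sum_{j\le s}\binom Qj\le(eQ/s)^s$ runs end with exactly $s+1$ cells.

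Consider such a run, with cells of sizes $ka_0,\dots,ka_s$. It can occur only if $\mathcal P$ refines its cells. This has probability

$$\binom{m}{a_0,\dots,a_s}\Big/\binom{km}{ka_0,\dots,ka_s}\le\binom{m}{a_0,\dots,a_s}^{1-k}\le\Bigl(\frac em\Bigr)^{(k-1)s}.$$

The last step uses $\binom{m}{a_0,\dots,a_s}\ge m!/(m-s)!\ge(m/e)^s$.

Let $\delta>0$ and suppose that $Q\le\delta m^k/(2e^k)$. For each $s\ge\delta m$, the probability of ending with $s+1$ cells is at most $(e^kQ/(\delta m^k))^s\le2^{-s}$. So with probability at least $1-2^{1-\delta m}$ there are fewer than $\delta m+1$ cells.

If the output is a cover, then its components are unions of cells. In that case it has more than $(k-\delta)m-1$ edges. Taking $\delta=\varepsilon/2$ and $m$ large completes the proof of Theorem 1.1.

## 4. PROOF OF THEOREM 1.2

Let $m$ be even, $s=4m$ and $d=2048$. Fix a $d$-regular bipartite multigraph $B$ with sides of size $s$, in which any two sets of more than $s/32$ vertices on opposite sides are joined by an edge. A union of $d$ random perfect matchings fails to have this property with probability at most $4^se^{-sd/1024}<1$, so $B$ exists.

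Take $m$ copies of $B$. Let $U$ contain one node for each of their edges, and one node, called a *flag*, for each of their vertices. Then $|U|=8200m^2$. The *star* of a vertex consists of its flag and its $d$ edges. For a set $T$ of sides, let $\Phi(T)$ be the set of flags on these sides, and let $\Phi$ be the set of all flags.

Let $R$ contain one uniformly random side of each copy. For a set $T$ of sides define

$$h_0(T)=4m|T|-|T|^2,\qquad h_R(T)=h_0(T)+\max\{|T\cap R|-|T-R|-m/2,\;0\}^2.$$

Both functions are submodular, because the second differences of $h_0$ are $-2$ and those of the added term lie in $[-2,2]$. Their marginal values are $s-1$ at the empty set and $1$ at the full set, so all marginal values lie in $[1,s]$. By Hoeffding's inequality, every fixed $T$ satisfies

$$\Pr[h_R(T)\ne h_0(T)]\le e^{-m/8}. \tag{7}$$

For $A\subseteq U$ let

$$\rho_R(A)=\min_T\,\bigl(h_R(T)+|(A\cap\Phi)-\Phi(T)|\bigr).$$

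The minimized expression is submodular in the pair $(A,T)$, so $\rho_R$ is submodular. It is monotone, grows by at most $1$ per node, and is at most $2ms$. The bounds on the marginal values give $\rho_R(\Phi(R))=h_R(R)=3m^2+m^2/4$.

Let $V=U+y+z$. Define $p_R$ on the sets avoiding $z$ as follows, and extend it by symmetry. For $A\subseteq U$:

- $p_R(A)=1$ if $A$ is nonempty and contains no star, and $p_R(A)=0$ otherwise;
- $p_R(A+y)=2ms-\rho_R(A)$.

Define $\rho_0$ and $p_0$ in the same way from $h_0$.

**CLAIM 4.1.** *The functions $p_R$ and $p_0$ are skew-supermodular.*

PROOF. It suffices to consider sets $X,Y$ of positive value that avoid $z$. If they are nested, or both contain $y$, then (1) holds. Otherwise, passing from $X$ to $X-Y$ and from $Y$ to $Y-X$ decreases neither value, so (2) holds. □

**CLAIM 4.2.** $\mathrm{opt}(p_R)\le|U|+ms-3m^2-m^2/4$.

PROOF. The $ms$ stars on the sides outside $R$ partition $U-\Phi(R)$. Take a tree on each of them, and join each flag in $\Phi(R)$ to $y$. This uses $|U|-ms$ edges and covers all subsets of $U$. Add $2ms-\rho_R(\Phi(R))$ edges $yz$. The sets $A+y$ are then covered, since $\rho_R(\Phi(R))\le\rho_R(A)+|\Phi(R)-A|$. □

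**CLAIM 4.3.** *For every edge set $F$ there is a set $T$ of sides, not depending on $R$, with the following property. If $F$ covers $p_R$ and $h_R(T)=h_0(T)$, then $|F|\ge|U|+ms-3m^2-m^2/8$.*

PROOF. Consider the components of the graph that $F$ induces on $U$. Call a component *closed* if no edge of $F$ leaves it. We may assume that each closed component contains a star, as otherwise $F$ covers no $p_R$. Choosing one star in each closed component gives an independent set $I$ of vertices in the copies of $B$.

Let $A$ be the union of the components that have an edge to $y$ and none to $z$. Count a spanning tree of each component, one edge to $y$ from each component in $A$, and one edge to $z$ from each other component that is not closed. None of these edges leaves $A+y$. So if $F$ covers $p_R$, then

$$|F|\ge|U|-|I|+d_F(A+y)\ge|U|+2ms-|I|-\rho_R(A).$$

In each copy, some side has at most $s/32$ vertices of $I$. Let $T$ consist of one such side from each copy. The flags of $I$ are not in $A$, so

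$$\rho_R(A)\le h_R(T)+ms-(|I|-ms/32).$$

Substituting $h_R(T)=h_0(T)=3m^2$ and $ms/32=m^2/8$ gives the claim. □

Fix the random bits of an algorithm with $q$ calls, and run it on $p_0$. Suppose that a call returns $X$, where $X$ or $V-X$ equals $A+y$ with $A\subseteq U$. Associate with this call a set $T$ attaining the minimum in $\rho_0(A)$. If $h_R(T)=h_0(T)$, then $p_R(X)=p_0(X)$. For the other calls $p_R(X)=p_0(X)$ always holds.

Since $p_R\le p_0$ everywhere, a call with $p_R(X)=p_0(X)$ has the same answer for $p_R$ as for $p_0$. By (7), with probability at least $1-(q+1)e^{-m/8}$ the run on $p_R$ is identical and Claim 4.3 applies to its output. If that output is a cover, it exceeds the optimum by at least $m^2/8$, while the optimum is at most $8204m^2$. Its ratio is therefore more than $1+10^{-5}$. As $m=\Theta(\sqrt n)$, the proof of Theorem 1.2 is complete.

## 5. PROOF OF THEOREM 1.3

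Let $M$ be the maximal matching of Phase 1. An inclusion-minimal cover of a $0,1$-valued function is a forest, so the output has at most $N-|M|$ edges.

Consider the $o_2$ pairs given by Theorem 1.5. At most $2|M|$ of them share a token with $M$. The others have disjoint nonempty circuits in $M$. Thus $3|M|\ge o_2\ge2N-3\,\mathrm{opt}$, and

$$N-|M|\le N/3+\mathrm{opt}\le\tfrac53\,\mathrm{opt}.$$

*The tight example.* Let $S=\{s\}$. For $i=1,\dots,m$, join $s$ to nodes $a_i,b_i,c_i,w_i$, and join $w_i$ to nodes $v_i,x_i,y_i$. The resulting graph $G$ is a tree. Require connectivity $2$ between any two nodes of $L_i=\{a_i,b_i,c_i,v_i,x_i,y_i\}$.

The function $p$ on $V(G)-s$ is $0,1$-valued. It equals $1$ on single leaves, on their complements, and on the unions of components of $G-s$ that split some $L_i$. The minimal transversal has one token on each of the $6m$ leaves. The edges $v_ia_i,\,x_ib_i,\,y_ic_i$ form a solution, so $\mathrm{opt}=3m$.

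Phase 1 may choose the $m$ pairs $x_iy_i$. This matching is legal, since each component of $G-s$ keeps one free token. It is maximal, since any union of two components splits some $L_i$.

Phase 2 may then choose the path

$$v_1,\dots,v_m,\ a_1,\dots,a_m,\ b_1,\dots,b_m,\ c_1,\dots,c_m.$$

This path covers the residual function. It is inclusion-minimal, because the components of any proper prefix split some $L_i$. The output has $5m-1$ edges.

*Remark.* This example shows that Corollary 4.6 of [Nutov 2009] holds for optimal covers but not for all inclusion-minimal ones. The ratio $3/2$ proved there for requirements in $\{0,1,2\}$ needs an optimal cover in Phase 2, which that corollary does provide.

*The bound $5/4$.* Take $2m$ disjoint triples $\{a_i,b_i,c_i\}$ and $\{a_i',b_i',c_i'\}$. Call these triples, and the pairs $\{a_i,a_i'\}$, *basic*. Let $p(X)=1$ if $X$ or $V-X$ is nonempty and contains no basic set, and let $p(X)=0$ otherwise. As in Claim 4.1, $p$ is skew-supermodular. Paths on the triples show that $\mathrm{opt}\le4m$.

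The only minimal transversal is $g\equiv1$. Only basic pairs can be legal, and any $m-1$ of them form a legal matching. Hence every execution chooses at least $m-1$ basic pairs. Every component of its output contains a basic set, and so contains some $a_i$ or $a_i'$. There are therefore at most $m+1$ components and at least $5m-1$ edges. The proof of Theorem 1.3 is complete.

## 6. PROOF OF THEOREM 1.4

By Section 3.2 we may assume that $N\le3n$. A *flip* replaces a maximal matching $M$ by $M+o-e$, where $o$ is a pair of free tokens and $e\in C_M(o)$. By Lemma 3.1, these are exactly the legal exchanges of one pair of $M$ for a pair of free tokens. Call $M$ *$r$-stable* if every matching reached from it by at most $r$ flips, including $M$ itself, is maximal. Let $\ell=15000$.

**The Flipping Algorithm**

*Phase 1:* Maintain a matching $P$ of legal pairs and a legal $A\subseteq P$, both initially empty. While $1215|P|+|A|$ can be increased by changing at most $2\ell+1$ pairs in each of $P$ and $A$, do so.

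*Phase 2:* Extend $A$ to a maximal matching $M$.

*Phase 3:* While $M$ is not $242$-stable, perform at most $242$ flips and then add a pair.

*Phase 4:* Add triples while the packing stays legal. Output the cover (6) of the resulting packing $H$.

Each phase makes $O(N)$ improvements, and each improvement is found in polynomial time. In Phase 4 we have $p-d_M\le1$, so legality can be tested by (3) after replacing each triple by a path.

Let $O$ be the matching formed by the $o_2$ pairs of Theorem 1.5. Write $D=2|M|-|O|$. Our main task is to show that $D\ge|O|/6000$ after Phase 3.

### 6.1 Phase 1

**LEMMA 6.1.** *For any legal matching $A$ there is $O'\subseteq O$, sharing no token with $A$, such that $A\cup O'$ is legal and $|O'|\ge|O|-4|A|$.*

PROOF. Delete from $O$ the at most $2|A|$ pairs that share a token with $A$. Then add the pairs of $A$ one at a time. Let $J$ be the current legal matching and let $e$ be the next pair. Let $\mu$ be the least value of $\sigma_J$ on a set containing $e$. If $\mu\ge2$, we can add $e$.

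Otherwise, the sets containing $e$ that attain $\mu$ have $p>0$, and no two of them satisfy (5). By (4) there is a smallest one. It contains a pair of $J-A$, because $A$ is legal. Removing this pair raises $\mu$. So two removals suffice for each $e$. □

**LEMMA 6.2.** *After Phase 1, $243(|P|-|O|)+|A|\ge|O|/6$.*

PROOF. The components of $P\cup O$ are alternating paths and cycles, and common pairs. Choose $Y\subseteq O$ with $|Y|\le2|O|/\ell$ so that each component of $P\cup(O-Y)$ has at most $\ell$ pairs of $O-Y$. Let $O'$ be as in Lemma 6.1.

In any one component, we may replace the pairs of $P$ by those of $O-Y$, and the pairs of $A$ by those of $O'-Y$. This is an allowed change, since the new $A$ is a subset of $A\cup O'$. So it does not increase the potential. Summing over the components gives

$$1215(|O|-|Y|)+|O|-4|A|-|Y|\le1215|P|+|A|.$$

As $1216|Y|\le|O|/6$, the lemma follows. □

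After Phase 1, $A$ is an inclusion-maximal legal subset of $P$. Let $K$ be as in Lemma 3.2. That lemma gives $D\ge|P|-|O|+|A|-|K|$ and $|K|\le|A|$. So after Phase 2,

$$243D+|K|\ge243(|P|-|O|)+|A|\ge|O|/6. \tag{8}$$

During Phase 3, delete from $K$ every pair that shares a token with an inserted pair. One iteration raises $D$ by $2$ and lowers $|K|$ by at most $486$. Hence $243D+|K|\ge|O|/6$ still holds at the end, and $K$ is still a matching of legal pairs of free tokens.

### 6.2 Simultaneous flips

Whether a set blocks $o$ depends only on the pairs inside that set. By Lemma 3.1(i), this implies:

(∗) *Let $M,M'$ be maximal, and let $o$ be free in both. If no pair of $M\triangle M'$ has a token in $X_M(o)$, then $X_{M'}(o)=X_M(o)$ and $C_{M'}(o)=C_M(o)$.*

**LEMMA 6.3.** *Let $M$ be $(3r+2)$-stable. Let $o_1,\dots,o_s$ be disjoint pairs of free tokens, and let $e_i\in C_M(o_i)$. Then $M'=M+\{o_1,\dots,o_s\}-\{e_1,\dots,e_s\}$ is legal and $r$-stable.*

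PROOF. We use induction on $s$. The sets $X_M(o_i)$ are disjoint, and $X_M(o_i)$ contains $o_i$ and $e_i$. The matching obtained by the first $s-1$ exchanges is maximal by induction. By (∗), the last exchange is a flip of it, so $M'$ is legal.

Suppose that $j\le r$ flips lead through $M'=M'_0,\dots,M'_j$, inserting pairs $u_1,\dots,u_j$, and that a pair $u_{j+1}$ can be added to $M'_j$. Call an index $i$ *touched* if $o_i\cup e_i$ shares a token with one of $u_1,\dots,u_{j+1}$. At most $2r+2$ indices are touched. Let $M''_0$ arise from $M$ by performing only the touched flips.

We show by induction on $t\le j$ that there is a matching $M''_t$ such that:

- $M''_t$ is reached from $M$ by at most $2r+2+t$ flips, and so is maximal;
- $M'_t$ differs from $M''_t$ exactly by the untouched exchanges;
- $X_{M''_t}(o_i)=X_M(o_i)$ for every untouched $i$.

For $t=0$ this follows from (∗) and the stability of $M$.

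Given $M''_t$, the pair $u_{t+1}$ is free in it and is disjoint from every untouched $o_i$. By Lemma 3.1(ii), the set $X=X_{M''_t}(u_{t+1})$ contains no token of an untouched exchange. So $X$ blocks $u_{t+1}$ in $M'_t$ as well.

If $t<j$, then $M'_t$ is maximal, and by (∗) the pair $u_{t+1}$ has the same circuit in both matchings. The next flip therefore applies to $M''_t$ and takes place inside $X$. Its result $M''_{t+1}$ is maximal, and (∗) gives the third property.

If $t=j$, then $X$ blocks $u_{j+1}$ in $M'_j$, a contradiction. □

**LEMMA 6.4.** *Let $M$ be $242$-stable, and let $K$ be a matching of legal pairs of free tokens. Then $|K|\le|O|/8+47D/8$.*

PROOF. Consider any matching $M'$ with $|M'|=|M|$. Let $q$ be the number of pairs of $O$ with both tokens free. Let $b$ be the number of pairs of $O$ with both tokens covered, plus the number of covered tokens in no pair of $O$. Counting covered tokens gives

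$$D=b-q,\qquad\text{and hence}\qquad q\ge|M'\cap O|-D. \tag{9}$$

For each $o\in K$ choose $e(o)\in C_M(o)$ so that at most one pair of $O$ joins $o$ and $e(o)$. This is possible. Indeed, suppose that two pairs of $O$ join $o$ to some $e\in C_M(o)$. If $C_M(o)=\{e\}$, then $X_M(o)$ contains at least as many pairs of $O$ as of $M+o$, contradicting the legality of $O$. So the circuit has another pair, and no pair of $O$ joins that one to $o$.

Perform each flip $(o,e(o))$ independently with probability $1/2$. Call a token of $o\cup e(o)$ *good* if it is not in a pair of $O$ joining $o$ and $e(o)$. There are at least $2|K|$ good tokens, and each is covered with probability $1/2$.

A good token in no pair of $O$ adds $1$ to $q+b$ with probability $1/2$. A pair of $O$ containing a good token adds $1$ with probability at least $1/2$: either it equals some $o$ or $e(o)$, or its two tokens are covered independently. So the expectation of $q+b$ is at least $|K|/2$. By (9), some outcome $M_0$ has

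$$q_0\ge|K|/4-D/2.$$

By Lemma 6.3, $M_0$ is $80$-stable.

For $i=0,1,2,3$, obtain $M_{i+1}$ from $M_i$ by flipping in all $q_i$ pairs of $O$ that are free in $M_i$. Each of their circuits contains a pair outside $O$, because $O$ is legal, and we remove such a pair. By Lemma 6.3, $M_1,M_2,M_3,M_4$ are $26$-, $8$-, $2$- and $0$-stable, respectively.

Put $a_i=|M_i\cap O|-D$. Then $a_{i+1}=a_i+q_i$, and $q_i\ge a_i$ by (9). So $a_1\ge|K|/4-3D/2$ and $a_4\ge8a_1$.

The $q_4$ free pairs of $O$ in $M_4$ have disjoint circuits, each containing a pair outside $O$. Therefore $a_4+q_4\le|M|-D$, and

$$4|K|-24D\le16a_1\le2a_4\le|M|-D=(|O|-D)/2.$$

The lemma follows. □

### 6.3 The ratio

By (8) and Lemma 6.4, after Phase 3 we have $(243+47/8)D\ge|O|/24$. Thus

$$2|M|\ge(1+1/6000)\,o_2.$$

Let $\tau$ be the number of triples added in Phase 4. Each triple of Theorem 1.5 either shares a token with $H$ or has a nonempty circuit in $H$, and these circuits are disjoint. Hence $o_3\le3|M|+4\tau$.

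Put $\gamma=10^{-5}$ and $\rho=3/2-\gamma$. By Theorem 1.5,

$$\begin{aligned}
N-\rho\,\mathrm{opt}&=(3\rho-4)(2N-3\,\mathrm{opt})+(3-2\rho)(3N-4\,\mathrm{opt})\\
&\le(1/2+\gamma)\,o_2+2\gamma\,o_3\\
&\le\Bigl(\frac{1+2\gamma}{1+1/6000}+6\gamma\Bigr)|M|+8\gamma\tau\;\le\;|M|+\tau=|H|.
\end{aligned}$$

By (6), the output has at most $\rho\cdot\mathrm{opt}$ edges. The proof of Theorem 1.4 is complete.

## 7. OPEN PROBLEMS

We have not determined the best ratio with polynomially many calls. It lies between $1+10^{-5}$ and $3/2-10^{-5}$, and we expect that neither bound is close to the truth. The first open case of Theorem 1.1 is whether $O(n^3)$ calls give ratio $4/3$. We also do not know whether some polynomial choice of legal pairs, with an improved Phase 2, approaches the limit $5/4$ of Theorem 1.3.

The lower bounds in Theorems 1.1 and 1.2 concern functions given by an oracle. They do not imply hardness for Element-CA, where the graph is explicit.
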